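# Limits of Online Control for Federated Learning with Edge Provisioning: A Square-Root Law and a Near-Linear Barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jin et al. control federated learning over cloud-edge networks online. Their competitive ratio depends on prices and data volumes, and their prediction error is $O(V^{1/4}T^{3/4})$ over $T$ epochs with price variation $V$. We determine how far this guarantee can be improved by randomized controllers with unlimited computation against an oblivious adversary. Under their convergence law, the optimal ratio is $\Theta(\rho\sqrt n)$, where $n$ is the number of edges in the largest network and $\rho$ bounds the fluctuation of each switching cost. The lower bound follows from a recent set cover theorem, and the matching upper bound needs a new algorithm. We then show that this guarantee depends on their law. If the shared accuracy variable can trade communication against computation over an exponentially wide range, then $K$ networks of at most three edges each can force a ratio of $\Omega(K/\log^5K)$, which is tight up to logarithms. Under their law, the same networks admit a constant ratio. Finally, for bounded inputs and prices observed only where they are used, we reduce the prediction term to $O(\sqrt{(V+1)T})$, and show that order $\sqrt{VT}$ is unavoidable for ratios up to $n/4$.**

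## I. Introduction

A provider running federated learning across several carriers must repeatedly choose which edges to activate, where to send each device's data, and how accurately to train locally between aggregations. Jin, Jiao, Qian, Zhang, and Lu [1] model these choices as an online problem with switching costs and give a polynomial-time controller driven by predictions. Their ratio contains the spread between the largest and smallest cost of an epoch, so it is unbounded even on a fixed infrastructure. Finding the best possible guarantee raises three difficulties.

First, edges are rented. Operating costs force them off and new demand forces them on again, so the number of provisioning decisions grows with the horizon.

Second, the networks share one accuracy variable. Communication is charged to every active edge, computation is charged where the data go, and the accuracy sets the exchange rate between them for all carriers at once.

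Third, the predictor of [1] updates a price only when the corresponding resource is used, while the offline optimum may use any resource.

Existing results do not resolve these issues. Rounding-based algorithms [2], [3] lose the logarithm of the number of distinct demands, which can be exponential in $n$. General covering and task-system methods [6], [8] give ratios linear or quadratic in $n$. Online set cover with $m$ sets has ratio $\widetilde\Theta(\sqrt m)$ [4], but its purchases are permanent. If each rental is treated as a set, $m$ grows with the horizon.

This paper first shows that the optimal ratio for the problem of [1] is $\Theta(\rho\sqrt n)$ (Theorem 1). The upper bound is independent of the horizon, the numbers of devices and networks, and the differences between edges' switching costs. It rests on a general result: online covering with arbitrary monotone costs has ratio $O(\sqrt n)$ whenever at most $n$ items are available *at a time*.

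Next, we attain this ratio from predicted inputs, with an additive term of optimal order in $V$ and $T$ and without knowing $V$ (Theorem 2).

Our main lower bound concerns the shared variable (Theorem 3). Under the law of [1], freezing the accuracy at $1/e$ loses at most a factor $e/(e-1)$ and separates the networks. Under laws with an exponentially wide trade-off, this single variable makes the ratio nearly linear in the *total* number of edges. Thus no sublinear power of the system size is achievable uniformly over convergence laws.

## II. System Model and Problem Formulation

### A. System Settings and Models

**Cloud-Edge Networks:** There are $K$ networks, each with at most $n$ edges, and $N$ edges in total. All edges start off. In epoch $t\le T$, each network has an arbitrary finite set of devices. Table I lists the inputs, which are all nonnegative.

TABLE I: Inputs in epoch $t$

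| Input | Meaning |
|---|---|
| $d_{it}\ge1$ | Data volume of device $i$ |
| $a_{ijt}$, $b_{jt}$ | Unit prices from device $i$ to edge $j$, and from $j$ to the cloud |
| $m_t$, $c_t$ | Model size and unit cloud processing price |
| $p_{jt}$, $o_{jt}$ | Processing price and operating cost of edge $j$ |
| $s_{jt}\in[s_j,\rho s_j]$ | Switching cost, with $s_j>0$ known in advance |

**Control Decisions:** The controller chooses activations $y_{jt}\in\{0,1\}$, one accuracy $\eta_t$, and routing fractions $0\le x_{ijt}\le y_{jt}$. Each device's fractions sum to one over the edges of its own network. For volumes of at least one, $x_{ijt}\le y_{jt}$ is equivalent to Constraint (1) of [1].

**Convergence Law:** Accuracy $\eta$ requires $r(\eta)$ aggregations and $u(\eta)$ local updates in total. We assume both have positive infima, and absorb constants into the prices so that $\inf r=\inf u=1$. The *leverage* of the law is
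$$\Lambda=\min_\eta\max\{r(\eta),u(\eta)\},$$
which we assume is attained at some $\eta^\circ$. The law of [1] is
$$r(\eta)=\frac1{1-\eta},\qquad u(\eta)=\frac{\ln(1/\eta)}{1-\eta},\qquad \eta\in(0,1).$$
Here $r$ increases, $u$ decreases, and they meet at $\eta^\circ=1/e$, so $\Lambda=e/(e-1)$. In contrast, the power law $r=Q/\eta$, $u=\eta$ on $[1,Q]$ has leverage $\sqrt Q$.

### B. Problem Formulation

**Control Problem:** The total cost is
$$\mathcal P=\sum_t\Big\{\sum_{i,j}\big(d_{it}a_{ijt}+u(\eta_t)p_{jt}\big)x_{ijt}+\sum_j\big(o_{jt}+r(\eta_t)m_t(b_{jt}+c_t)\big)y_{jt}+\sum_js_{jt}[y_{jt}-y_{j,t-1}]^+\Big\}.$$
Let $\mathcal P^*$ be its offline infimum. Let $\mathcal P^\circ\le\mathcal P^*$ be the offline optimum after replacing $r$ and $u$ by $1$ and $s_{jt}$ by $s_j$.

**Information:** In the *informed setting*, the controller sees an epoch's inputs before acting, as it would with perfect predictions.

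In the *predictive setting*, the prices $a_{ijt},b_{jt}\in[0,1]$ are hidden. After acting, the controller learns $a_{ijt}$ if $x_{ijt}>0$ and $b_{jt}$ if $y_{jt}=1$. These are the observations that affect the predictor of [1]. In this setting, devices come from a fixed finite population and the other inputs are bounded. We write $D$ for the number of hidden prices and $V$ for the sum of their absolute changes over time.

**Performance Metric:** Inputs are fixed independently of the controller's coins. A controller has ratio $R$ if $E[\mathcal P]\le R\,\mathcal P^*+o(T)$ uniformly over inputs. Running time is unrestricted.

## III. Algorithm Design

### A. Online Control Algorithm

We reduce each network to *covering of width $n$*. In this problem, item $e$ has price $s_e>0$. It is announced in epoch $\alpha_e$ and is alive during $[\alpha_e,\beta_e]$, with $\beta_e\le T$. At most $n$ items are alive in any epoch.

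Epoch $t$ reveals a function $f_t(S)\in[0,\infty]$ that depends only on the alive items of $S$. It is nonincreasing in $S$ and finite when $S$ contains all alive items. The algorithm may buy alive items, and then pays $f_t$ of everything it owns. The benchmark is
$$\mathrm{OPT}=\min_S\Big\{s(S)+\sum_tf_t(S)\Big\},\qquad s(S)=\sum_{e\in S}s_e.$$

**Algorithm 1: Online Control** (run in each network, with $\eta_t=\eta^\circ$)

1. Set $\tilde o_{jt}=o_{jt}+m_t(b_{jt}+c_t)$.
2. Greedily divide the epochs of edge $j$ into *leases*, which are maximal intervals with total $\tilde o_{jt}$ at most $s_j$. An epoch with $\tilde o_{jt}>s_j$ forms its own lease.
3. Treat a lease starting in epoch $\alpha$ as an item of price $\max\{s_j,\tilde o_{j\alpha}\}$.
4. Run Algorithm 2 with $f_t(S)=\sum_i\min_j(d_{it}a_{ijt}+p_{jt})$, where $j$ ranges over edges whose current lease is in $S$. An empty minimum is infinite.
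5. Keep exactly the edges with an owned current lease on, and route each device to a minimizing edge.

### B. Surcharged Perturbed Leader

A perturbed leader can be unstable when it holds many recently acquired items. We therefore let each candidate solution measure an item's age by its own spending since the item appeared. A candidate with too many young items pays a surcharge until they have aged.

Let $\kappa=\sqrt n$. Define $h(a)=a^{-1/2}$ for $0<a<3\kappa$ and $h(a)=0$ otherwise, and put $H=\int h=2\sqrt{3\kappa}$. Set $C_0(S)=0$. Let $C_t(S)$ be the least
$$c\ge C_{t-1}(S)+f_t(S)+s(\{e\in S:\alpha_e=t\})\tag{1}$$
such that
$$\sum_{e\in S:\,\alpha_e\le t}h\Big(\frac{c-C_{\alpha_e-1}(S)}{s_e}\Big)\le H.\tag{2}$$
On the range (1), the left side of (2) is nonincreasing, right-continuous, and eventually zero, so the least value exists. If the bound in (1) is infinite, set $C_t(S)=\infty$.

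**Algorithm 2: Surcharged Perturbed Leader**

1. When $e$ is announced, independently draw $\theta_e\in[0,1]$ with $\Pr[\theta_e\le x]=x^2$.
2. In epoch $t$, find the set $S_t$ of announced items that minimizes
$$F_t(S)=C_t(S)+\sum_{e\in S:\,\alpha_e\le t}\theta_es_e.$$
3. Buy the alive items of $S_t$ that are not yet owned.

### C. Prediction Algorithm

**Algorithm 3: Self-Tuned Probing**

1. Store the estimate $0$ for each hidden price, and set $Q_0=D$.
2. In every epoch, advance Algorithm 1 on the stored estimates.
3. With probability $\pi_t=\min\{1,\sqrt{Q_{t-1}/t}\}$, *probe*: activate all edges, split each device's data evenly, and store the observed prices. Otherwise, follow Algorithm 1 and leave the estimates unchanged.
4. Let $Q_t$ be $Q_{t-1}$ plus the total absolute change in the estimates.

## IV. Performance Analysis

Lemma 1 shows that surcharges are cheap, and Lemma 2 uses them to bound the purchases. The two theorems apply this to the control problem and give matching lower bounds.

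**Lemma 1.** *Every set $S$ satisfies $C_T(S)\le2s(S)+\sum_tf_t(S)$.*

*Proof.* See Appendix A. □

**Lemma 2.** *For covering of width $n$, Algorithm 2 has expected cost at most $114\sqrt n\,\mathrm{OPT}$.*

*Proof.* See Appendix B. □

**Theorem 1.** *Consider the informed setting.*

*(a) Algorithm 1 satisfies $E[\mathcal P]\le342(\Lambda+\rho)\sqrt n\,\mathcal P^\circ$.*

*(b) Under every law, every controller has ratio $\Omega(\rho\sqrt n)$ on one network with $n$ edges and $s_j=1$.*

*Hence the optimal ratio under the law of [1] is $\Theta(\rho\sqrt n)$.*

*Proof.* See Appendix C. □

**Theorem 2.** *Consider the predictive setting.*

*(a) Without knowing $V$ or $T$, Algorithm 3 satisfies*
$$E[\mathcal P]\le342(\Lambda+\rho)\sqrt n\,\mathcal P^*+O\big(\sqrt{(V+1)T}\big).$$
*The hidden constant depends on the system, the law, and the input bounds.*

*(b) Take one network with $n$ edges and unit switching costs. Let $T\ge8n$ and $1\le V\le T/n$. Every controller has an input of variation at most $V$ on which*
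$$E[\mathcal P]\ge\frac n4\,\mathcal P^*+\Omega(\sqrt{nVT}).$$

*Proof.* See Appendix D. □

## V. A Near-Linear Barrier for General Laws

With high leverage, an epoch can enforce the condition "if this edge is on, then one of those edges is on." Such conditions can confine the controller to unions of candidate solutions. We first construct a hard game of this form.

### A. The Union Game

Let $q$ be a large integer, $M=2^q$, and $k_g=1536\,q\,2^g$. Let $G$ be the largest integer with $k_G\le M$. Then $1\le G\le q$ and $k_G>M/2$.

**Secrets:** A secret is a tuple $\omega=(\omega_0,\dots,\omega_G)$, where $\omega_g$ is a string of $2^{g+1}$ symbols over an alphabet of size $2M$. Its *$g$-prefix* is $(\omega_0,\dots,\omega_g)$. Every possible $g$-prefix receives a sequence of $k_g$ *labels* in $\{0,1\}^q$. The labels are public and will be fixed in Lemma 3.

**Items:** There are $L=Gq+1$ levels, each a copy of $\{0,1\}^q$. Level $0$ is followed by the levels $(g,i)$, for $1\le g\le G$ and $1\le i\le q$, in lexicographic order. Items weigh $1/k_0$ on level $0$ and $1/k_g$ on level $(g,i)$.

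**Solutions:** On level $0$, a secret places one particle at each label of its $0$-prefix. On level $(g,i)$ it places $k_g$ particles. The position of particle $p$ consists of

- the first $i$ bits of label $p$ of the $g$-prefix, followed by
- the last $q-i$ bits of label $\lceil p/2\rceil$ of the $(g-1)$-prefix.

The solution $Z(\omega)$ is the set of occupied items. It weighs at most $L$.

**Play:** A secret is drawn uniformly, and the game lasts $2^{G+1}$ rounds. At the start of each round divisible by $2^{G-g}$, the next symbol of $\omega_g$ is revealed. A secret *survives* while it agrees with all revealed symbols.

In round $t$, the player chooses a *legal* set $Y(t)$, meaning a nonempty union of solutions of surviving secrets. Its *movement* is the total weight of $Y(t)\triangle Y(t-1)$ over $t\ge2$.

### B. Analysis

Each item of $Z(\omega)$ on level $(g,i)$ agrees, except possibly in bit $i$, with an item of $Z(\omega)$ on the preceding level. Writing $Y_\ell$ for the part of $Y$ on level $\ell$, every legal set therefore obeys
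$$|Y_{\ell+1}|\le2|Y_\ell|.\tag{3}$$
Level $0$ is too expensive to fill, and the last level is necessarily dense. By (3), some level has intermediate density. We show that such a level must keep changing.

Fix a level $(g,i)$ and a subset $A$ of it. A secret is *$A$-heavy* if at least half of its $k_g$ particles on this level lie in $A$.

**Lemma 3.** *There are absolute constants $\delta>0$ and $0<\varepsilon\le\delta/2$, and a choice of labels, such that the following hold on every level $(g,i)$.*

*(a) If $|A|\le2\delta M$, there is a list of at most $M$ prefixes, each a $(g-1)$-prefix or a $g$-prefix, such that every $A$-heavy secret extends one of them. On the last level, no secret is $A$-heavy.*

*(b) If $|A|\le\varepsilon M$, the $A$-heavy secrets together occupy at most $\delta M/2$ items of the level.*

*Proof.* See Appendix E. □

**Lemma 4.** *With these labels, every player has expected movement at least $\varepsilon M/(8k_0)$.*

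*Proof.* See Appendix F. □

**Theorem 3.** *Consider the informed setting with $\rho=1$.*

*(a) For all sufficiently large $K$ and every law with $\Lambda\ge4^K$, there is a system of $K$ networks, each with at most three edges, on which every controller has ratio $\Omega(K/\log^5K)$.*

*(b) Under every law, every system admits ratio $2N+4$.*

*Proof.* See Appendix G. □

Part (b) is a routine bound, included to show that (a) is tight up to logarithms. Under the law of [1], the systems in (a) have constant ratio by Theorem 1.

## VI. Related Work

We discuss three lines of research and identify what we borrow from each.

**Online Covering:** Alon et al. [2] introduced online set cover, and Buchbinder et al. [3] added service and switching costs. Levin [5] showed that the classical product of logarithms is nearly necessary even with unlimited computation. Koufogiannakis and Young [6] handle arbitrary monotone constraints with ratio equal to the number of variables per constraint. The closest work is by Doron-Arad and Naor [4], whose $\Omega(\sqrt m)$ bound matches an earlier $\widetilde O(\sqrt m)$ bound quoted there.

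Theorem 1(b) is a reduction from [4] that adds only the factor $\rho$. Lemma 2 replaces the total number of sets by the number simultaneously alive, for arbitrary prices and with no logarithmic loss. Its perturbation analysis builds on [10] and the threshold argument of [11]. The conversion of operating costs into leases follows [9]. To our knowledge, the surcharge is new.

**Task Systems and Chasing:** Metrical task systems [7] admit a randomized ratio quadratic in the logarithm of the number of states [8], which is $O(N^2)$ here for fixed switching costs. Bhattacharya et al. [13] chase fractional packing and covering constraints with resource augmentation. Theorem 3(b) perturbs a work function linearly, as in [10], [12].

We know of no earlier near-linear randomized lower bound for feasible families closed under union. Our construction uses bit-fixing paths [14] and the standard probabilistic construction of averaging samplers; see [15].

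**Control with Predictions:** The model, and the comparison of predicted control with the actual optimum, come from [1]. Theorem 2 adapts block constructions for variation budgets [16] and self-confident tuning [17].

## VII. Conclusion

For the problem of [1], the best ratio is $\Theta(\rho\sqrt n)$, and the accompanying prediction term has order $\sqrt{VT}$ for large networks. The separation between carriers relies on the convergence law and fails for laws of exponential leverage.

Two questions remain open. Algorithm 2 uses exhaustive search, and we do not claim its ratio in polynomial time. Theorem 3(a) uses exponentially large leverage, switching-cost spread, and input length, and we do not know whether polynomial leverage suffices.

## Appendix

### A. Proof of Lemma 1

Assume every $f_t(S)$ is finite. In epoch $t$, the surcharge is the length of the half-open interval from the right side of (1) to $C_t(S)$. These intervals are disjoint. At each point $c$ of any of them,
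$$\sum_{e\in S}h\big((c-C_{\alpha_e-1}(S))/s_e\big)>H.$$
The left side integrates to $Hs(S)$ over the real line, so the surcharges total at most $s(S)$. Adding the remaining increments in (1) proves the claim. □

### B. Proof of Lemma 2

The minimizers $S_t$ are almost surely unique. Put $\Phi_t=\min_SF_t(S)$. This is nondecreasing in $t$, with $\Phi_0=0$, and Lemma 1 gives $\Phi_T\le3\,\mathrm{OPT}$. For $t'<t$,
$$C_t(S_t)-C_{t'}(S_t)\le F_t(S_t)-F_{t'}(S_t)\le\Phi_t-\Phi_{t'}.$$
Taking $t'=t-1$ gives $f_t(S_t)\le\Phi_t-\Phi_{t-1}$. By monotonicity of $f_t$, the service payments total at most $\Phi_T$. Taking $t'=\alpha_e-1$ gives, for $e\in S_t$,
$$s_e\le C_t(S_t)-C_{\alpha_e-1}(S_t)\le\Phi_t-\Phi_{\alpha_e-1}.\tag{4}$$

Let $\Phi_t^{-e}$ be the minimum of $F_t$ over sets without $e$. It is also nondecreasing in $t$. Define the *lifetime* and *margin* of $e$ by
$$\lambda_e=\frac{\Phi_{\beta_e}-\Phi_{\alpha_e-1}}{s_e},\qquad \mu_e=\min\Big\{1,\max_{\alpha_e\le t\le\beta_e}\frac{\Phi_t^{-e}-\Phi_t}{s_e}\Big\}.$$
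Almost surely, $e$ is bought exactly when $\mu_e>0$. Since at most $n$ items are alive at once,
$$\sum_es_e\lambda_e\le n\Phi_T.\tag{5}$$

*Packing the margins.* If $\mu_e>0$, let $t_e$ attain the maximum in its definition, and put
$$I_e=[\Phi_{t_e},\,\Phi_{t_e}+\mu_es_e).$$
By (4), $I_e\subseteq[0,2\Phi_T]$. Fix $v\ge0$, and let $t\le T$ be the last index with $\Phi_t\le v$. If $v\in I_e$, then $t\ge t_e$ and
$$\Phi_t^{-e}\ge\Phi_{t_e}^{-e}>v\ge\Phi_t.$$
Hence $e\in S_t$. By (4), its argument in (2), at $c=C_t(S_t)$, lies in $[1,\lambda_e+1]$. Therefore $\sum_{e:\,v\in I_e}h(\lambda_e+1)\le H$. Integrating over $v$ gives
$$\sum_es_e\mu_eh(\lambda_e+1)\le2H\Phi_T.\tag{6}$$

*Probability of a purchase.* Fix all perturbations except $\theta_e$. For $t\ge\alpha_e$, let $\Phi_t^{+e}$ be the minimum of $F_t$ over sets containing $e$, evaluated at $\theta_e=0$. It is finite, and
$$\Phi_t=\min\{\Phi_t^{-e},\ \Phi_t^{+e}+\theta_es_e\}.$$
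Let $x$ be $\max_{\alpha_e\le t\le\beta_e}(\Phi_t^{-e}-\Phi_t^{+e})/s_e$, clipped to $[0,1]$. Then
$$\Pr[\mu_e>0]=x^2,\qquad E[\mu_e]\ge E[(x-\theta_e)^+]=x^3/3.$$

Let $\lambda^0$ be the value of $\lambda_e$ at $\theta_e=0$. Since $\Phi_{\alpha_e-1}$ does not depend on $\theta_e$, we have $\lambda^0\le\lambda_e\le\lambda^0+1$. If $x>0$, then (4) gives $\lambda^0\ge1$.

If $x^2\le\lambda^0/\kappa$, the purchase probability is at most $E[\lambda_e]/\kappa$. Otherwise,
$$\lambda_e+1\le3\lambda^0<3\kappa x^2\le3\kappa,$$
so $h(\lambda_e+1)\ge1/(x\sqrt{3\kappa})$. In both cases,
$$\Pr[\mu_e>0]\le E[\lambda_e]/\kappa+3\sqrt{3\kappa}\,E[\mu_eh(\lambda_e+1)].$$

Average over the other perturbations, multiply by $s_e$, and sum. By (5) and (6), the expected purchase cost is at most $(n/\kappa+36\kappa)E[\Phi_T]=37\sqrt n\,E[\Phi_T]$. Including service, the total is at most $38\sqrt n\cdot3\,\mathrm{OPT}$. □

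### C. Proof of Theorem 1

*(a)* A purchased lease causes at most one activation, and its total $\tilde o_{jt}$ is at most its price. Its true cost is thus at most $\rho+\Lambda$ times its price. Routing and computation cost at most $\Lambda f_t$. So $\mathcal P$ is at most $\Lambda+\rho$ times the covering cost.

Now take a solution attaining $\mathcal P^\circ$, and a maximal interval during which it keeps edge $j$ on. Suppose the interval meets $z$ leases and its $\tilde o_{jt}$ sum to $O$, so that it costs $s_j+O$.

Each of these leases except the first and last lies within the interval, together with the epoch following it. By maximality, those epochs have total $\tilde o_{jt}$ above $s_j$. Each epoch is counted at most twice, so $(z-2)s_j\le2O$.

A lease priced above $s_j$ is a single epoch. The $z$ leases therefore cost at most $zs_j+O\le3(s_j+O)$. Buying all leases met by the solution shows that the networks' covering optima sum to at most $3\mathcal P^\circ$. Lemma 2 completes the proof.

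*(b)* We use [4, Theorem 1.2]: for an absolute constant $\gamma>0$, every randomized algorithm for unweighted online set cover with $n$ sets has ratio at least $\gamma\sqrt n$.

Identify an element with the collection of sets containing it. There are finitely many request sequences without repetitions. The minimax theorem thus gives a distribution on nonempty sequences, with expected optimum $\mu\ge1$, on which every algorithm pays at least $\gamma\sqrt n\,\mu$ in expectation. We may assume $\gamma\rho\sqrt n\ge1$.

Identify sets with edges, and repeat the following phase independently. Unspecified prices are zero.

1. Present an epoch without devices, with $o_{jt}=s_{jt}=1$.
2. Present an epoch without devices, with $s_{jt}=1$.
3. With probability $\pi=1/(\gamma\rho\sqrt n\,\mu)$, present a sequence from the distribution, with $s_{jt}=\rho$. Each element is a device of volume $\rho$. Its link price is $0$ to the sets containing it and $1$ elsewhere.

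If any edge is on in step 2, the controller pays at least $1$ in the phase. Otherwise, its behavior in step 3 defines a set cover algorithm: buy every activated edge, and buy a covering set whenever none is active. The controller pays at least $\rho$ per purchase, so its expected cost is at least $\pi\rho\gamma\sqrt n\,\mu=1$.

An offline solution activates an optimal cover in step 2 when one is needed. It pays $\pi\mu=1/(\gamma\rho\sqrt n)$ in expectation. Phases have bounded length, so an $o(T)$ term cannot absorb the gap. □

### D. Proof of Theorem 2

*(a)* Let $\Delta_t\le D$ be the total absolute estimation error at the start of epoch $t$, over all $b_{jt}$ and the $a_{ijt}$ of present devices. Then $Q_t-Q_{t-1}$ equals $\Delta_t$ on a probe and zero otherwise. Also, $Q_t\le2Q_{t-1}$ and $Q_T\le V+2D$. Hence
$$E\sum_t\Delta_t=E\sum_t\frac{Q_t-Q_{t-1}}{\pi_t}\le E\sum_t(Q_t-Q_{t-1})\Big(1+\sqrt{2T/Q_t}\Big)\le E\big[Q_T+2\sqrt{2TQ_T}\big].$$
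Since $V\le DT$, this is $O(\sqrt{(V+1)T})$. The expected number of probes is at most $2\sqrt{(V+2D)T}$, and each adds $O(1)$ cost.

The estimates do not depend on the perturbations of Algorithm 2. Conditioned on the probe coins, Theorem 1(a) therefore applies to the estimated input. Replacing estimates by actual prices changes both the cost of Algorithm 1's decisions and $\mathcal P^\circ$ by $O(\sum_t\Delta_t)$. Finally, $\mathcal P^\circ\le\mathcal P^*$.

*(b)* Put $z=\lceil\sqrt{2nT/V}\rceil\ge n$ and $B=\lfloor T/(z+1)\rfloor\ge1$. Present $B$ blocks, followed by idle epochs.

A block starts with an epoch that has no devices and $o_{jt}=1$. A unit-volume device is then present for $z$ epochs. Its link price is $0$ at a fresh uniformly random edge $J$, and $n/z$ elsewhere. All other non-switching costs vanish. The variation is at most $2nB/z\le V$, and $\mathcal P^*\le B$.

Fix the controller's coins and the earlier blocks. Simulate the block with all link prices equal to $n/z$, and order the edges by when they are first on. The real run agrees with this simulation up to and including the first activation decision in which $J$ is on.

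Every edge that is ever on in the block costs at least $1$. If $J$ is the $i$-th edge in the order, the block thus costs at least $i$. If $J$ is never on, it costs at least $n$. The expected block cost exceeds $n/2$, so
$$E\big[\mathcal P-\tfrac n4\mathcal P^*\big]\ge nB/4=\Omega(\sqrt{nVT}).$$
Some input in the support attains this bound. □

### E. Proof of Lemma 3

Choose all labels independently and uniformly. The number of $g$-prefixes is at most
$$(2M)^{2^{g+2}}\le e^{6q2^g}=e^{k_g/256}.$$

We use the following counting fact. Suppose there are at most $e^X$ tests and at most $e^{k/256}$ candidates. Suppose each test flags candidates independently, each with probability at most $e^{-k/128}$. Then, except with probability $e^{-k/512}$, every test flags at most $512X/k$ candidates. Indeed, for $z=\lfloor512X/k\rfloor+1$, the probability that some test flags $z$ candidates is at most $e^{X-zk/256}\le e^{-k/512}$.

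Fix a level $(g,i)$ and $0<\xi\le1/128$, and consider sets $A$ with $|A|\le\xi M$. Let $\mathrm{Ent}$ denote binary entropy in nats. Divide the level into $M/2^i$ *blocks* according to the last $q-i$ bits. A block is *rich* if more than $1/8$ of it lies in $A$. At most an $8\xi\le1/16$ fraction of the blocks are rich.

Let $\mathcal L_1$ consist of the $(g-1)$-prefixes with more than $1/8$ of their labels in rich blocks. By Hoeffding's inequality, each prefix qualifies with probability at most $e^{-k_{g-1}/128}$, independently of the others. There are at most $\exp(\mathrm{Ent}(8\xi)M/2^i)$ possible families of rich blocks. The counting fact gives, for all $A$ simultaneously,
$$2^ik_{g-1}|\mathcal L_1|\le512\,\mathrm{Ent}(8\xi)M.$$

Let $\mathcal L_2$ consist of the $g$-prefixes of $A$-heavy secrets whose $(g-1)$-prefix is outside $\mathcal L_1$. Condition on the labels of all $(g-1)$-prefixes. Each particle is then independently uniform in the block of its parent label.

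For a parent outside $\mathcal L_1$, the expected fraction of particles in $A$ is at most $1/8+1/8$. So each $g$-prefix enters $\mathcal L_2$ independently, with probability at most $e^{-k_g/8}$. There are at most $\exp(\mathrm{Ent}(8\xi)M)$ sets $A$. Applying the counting fact again and adding,
$$2^ik_{g-1}|\mathcal L_1|+k_g|\mathcal L_2|\le\psi(\xi)M,\qquad\psi(\xi)=1024\,\mathrm{Ent}(8\xi).\tag{7}$$

Choose $\delta\le1/256$ with $\psi(2\delta)\le1/2$. Then choose $\varepsilon\le\delta/2$ with $\psi(\varepsilon)\le\delta/2$. The probability that (7) fails on some level for some $\xi\in\{2\delta,\varepsilon\}$ is at most $4q^2e^{-3q}<1$. Fix labels for which it never fails.

Every $A$-heavy secret extends a member of $\mathcal L_1\cup\mathcal L_2$. For $\xi=2\delta$, (7) bounds the number of members by $M$. On the last level, a single member would contribute at least $k_G>M/2$ to (7), so there are none. This proves (a).

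The extensions of a member of $\mathcal L_1$ occupy at most $2^ik_{g-1}$ items of the level. Those of a member of $\mathcal L_2$ occupy at most $k_g$. Thus (7) with $\xi=\varepsilon$ proves (b). □

### F. Proof of Lemma 4

It suffices to treat deterministic players. For $t\le2^G$, let $\mathcal A_t$ be the event $|Y_0(t)|\ge\delta M$.

In the final round only one secret survives, so level $0$ then holds at most $k_0$ items. On $\mathcal A_t$, the movement is therefore at least $(\delta M-k_0)/k_0\ge\delta M/(2k_0)$ for large $q$. If some $\mathcal A_t$ has probability at least $1/2$, we are done. Assume otherwise.

Fix $t\le2^G$ and a history through round $t$ outside $\mathcal A_t$. By Lemma 3(a), the last level of $Y(t)$ has more than $2\delta M$ items. Let $\ell=(g,i)$ be the first level with at least $\delta M$ items. By (3),
$$\delta M\le|Y_\ell(t)|<2\delta M.$$

Put $\tau_g=2^{G-g+1}\le2^G$. In rounds $t+1,\dots,t+\tau_g$, a fresh symbol of each of $\omega_{g-1}$ and $\omega_g$ is revealed. Each prefix listed by Lemma 3(a) for $Y_\ell(t)$ survives with probability at most $1/(2M)$. With probability at least $1/2$, therefore, no $Y_\ell(t)$-heavy secret survives in round $t+\tau_g$.

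Suppose this happens, and let $A=Y_\ell(t+\tau_g)\setminus Y_\ell(t)$. Every secret in the union forming $Y(t+\tau_g)$ is then $A$-heavy. Either $|A|>\varepsilon M$, or Lemma 3(b) gives $|Y_\ell(t+\tau_g)|\le\delta M/2$. In both cases,
$$|Y_\ell(t)\triangle Y_\ell(t+\tau_g)|\ge\varepsilon M.$$

It follows that
$$X_t=\sum_{\ell=(g,i)}|Y_\ell(t)\triangle Y_\ell(t+\tau_g)|$$
has expectation at least $\varepsilon M/4$. A single change on level $(g,i)$ has weight $1/k_g$ and contributes to at most $\tau_g=2^{G+1}k_0/k_g$ of the $X_t$. So $\sum_{t\le2^G}X_t$ is at most $2^{G+1}k_0$ times the movement. Taking expectations proves the lemma. □

### G. Proof of Theorem 3

*(a)* Take the largest $q$ with $2(q^2+1)2^q\le K$. The game has $W=LM\le K/2$ items, so $\Lambda\ge16^W$.

*The system.* Each item gets a network with a *main* edge, whose switching cost is the item's weight, and a spare edge. There are $W$ further networks, the $a$-th having *auxiliary* edges $z_a,z'_a$ and a spare edge. Auxiliary and spare edges have switching cost $4^{-W}$. Any remaining networks are unused. We identify each edge with its on/off variable.

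*Short clauses.* A short clause is $y_i\Rightarrow\bigvee_{j\in J}y_j$, where $J$ is a possibly empty set of edges of one network. We present it in one epoch, as follows.

- A unit-volume device appears in that network.
- The network's edges outside $J$ have $p_{jt}=1/\Lambda$.
- We set $m_t=1$ and $b_{it}=1/\Lambda$.
- All other non-switching prices are zero.

Violating the clause costs $(r(\eta_t)+u(\eta_t))/\Lambda\ge1$. A solution that satisfies it and keeps the spare edge on needs to pay at most one of these two terms. By choosing $\eta_t$ suitably, it pays at most $2/\Lambda$.

For a clause with premise "true", use processing price $1$ outside $J$ and no communication price. Violating it costs at least $1$, and satisfying it costs nothing.

*Long clauses.* In a given round, take all clauses $y_i\Rightarrow\bigvee_{j\in S}y_j$ on main edges that every surviving solution satisfies. Add the clause that some main edge is on. There are at most $2W2^W$ of these *long clauses*.

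A set $Y$ satisfying them all is legal. Otherwise, some $i\in Y$ would lie in no surviving solution contained in $Y$. The clause with premise $y_i$ and $S$ the complement of $Y$ would then be included and violated.

Encode a long clause with $S=\{j_1,\dots,j_v\}$ by the short clauses
$$\text{premise}\Rightarrow z_1\vee z_1',\qquad z_a\Rightarrow y_{j_a}\ \ (a\le v),$$
$$z'_a\Rightarrow z_{a+1}\vee z'_{a+1}\ \ (a<v),\qquad z'_v\Rightarrow\text{false}.$$
If $S$ is empty, the clause is already short. Some setting of the auxiliary edges satisfies these at most $3W$ clauses exactly when the long clause holds.

*The input.* A *test* presents the encoding of one long clause $4^W$ times. A *pass* tests every long clause. Each round of the game is implemented by $W^2$ passes. A *phase* is one game, which has at most $W$ rounds. We repeat phases with independent secrets.

*Offline cost.* Keep the spare edges on, hold $Z(\omega)$ throughout the phase, and set the auxiliary edges once per test. A phase has at most $2W^42^W$ tests. For large $W$, it costs at most
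$$L+2W4^{-W}+2W^42^W\big(2W4^{-W}+6W4^W/\Lambda\big)\le L+1.$$

*Online cost.* Let $\widetilde{\mathcal P}$ be the controller's cost when deactivations are charged like activations. Since edges start off, $\widetilde{\mathcal P}\le2\mathcal P$.

Call a round *failed* if the set of active main edges is illegal in all its epochs. Consider a pass of a failed round. If the main set changes during the pass, this costs at least $1/M\ge1/W$. Otherwise, the main set violates some long clause throughout. Each repetition in that clause's test then has a violated epoch or an auxiliary change, so the test costs at least $1$. A failed round therefore contributes at least $W$ to $\widetilde{\mathcal P}$.

Define a player of the union game by taking the controller's first legal main set in each round. In a failed round, take the union of all surviving solutions. This choice depends only on revealed symbols, earlier phases, and the controller's coins.

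The items weigh at most $W$ in total. The player's movement is thus at most the controller's main-edge movement plus $2W$ per failed round. Over all phases, this is at most $3\widetilde{\mathcal P}\le6\mathcal P$.

By Lemma 4, $E[\mathcal P]$ is at least $\varepsilon M/(48k_0)$ times the number of phases. Phases have bounded length, so the ratio is at least
$$\frac{\varepsilon M}{48k_0(L+1)}=\Omega(M/q^3)=\Omega(K/\log^5K).$$

*(b)* Let $\phi_t(y)$ be the infimum of the non-switching cost of epoch $t$ given $y$, and let $\|y\|=\sum_js_j|y_j|$. Define
$$w_0(y)=\|y\|,\qquad w_t(y)=\min_z\{w_{t-1}(z)+\phi_t(z)+\|z-y\|\}.$$
These functions are $1$-Lipschitz and nondecreasing in $t$. Draw independent $\xi_j$ uniformly from $(-s_j,s_j)$. Play the minimizer $y_t$ of $w_t(y)+\langle\xi,y\rangle$, with routing and accuracy costing at most $2\phi_t(y_t)$.

All values of this objective lie in $[0,B]$, where $B=2\mathcal P^*+2\sum_js_j$. Since $|\xi_j|<s_j$, the minimum defining $w_t(y_t)$ is attained at $z=y_t$. Hence $\phi_t(y_t)$ is at most the increase in the minimum objective, and the non-switching costs total at most $2B$.

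Fix all coordinates of $\xi$ except $\xi_j$. Let $\Psi_t^0$ and $\Psi_t^1$ be the minima over $y_j=0$ and $y_j=1$, evaluated at $\xi_j=0$. Both are nondecreasing in $t$ and lie in $[0,B]$. Almost surely, edge $j$ is on exactly when $\xi_j<\Psi_t^0-\Psi_t^1$. This threshold has total variation at most $2B$, so the expected switching cost of $j$ is at most $B$. Thus $E[\mathcal P]\le(N+2)B$. □
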